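\documentclass[a4paper,reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nucv}{\nu_{\rm cvx}}
\newcommand{\nuan}{\nu_{\rm an}}

\title{The Number of Pieces in a Lower-$\C^2$ Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a convex function $f$ of $m\ge2$ variables that, near each point,
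is a maximum of $N\ge2$ functions of class $\C^2$. The derivative-free comirror
algorithm of Bauschke, Hare and Moursi uses one representation valid on a whole
compact set, and we ask how many pieces this common representation must have.
If $f$ is polyhedral, then $N$ pieces suffice. If the local pieces are
real-analytic and $N\ge3$, then $N+m-2$ pieces suffice, and this is sharp when
$N\ge 2m-3$. If the local pieces are only $\C^2$, or even $\C^\infty$, then the
worst case lies between $mN/20$ and $(m+1)N$. The cost of passing from local to
global is therefore additive for analytic pieces and multiplicative for smooth
ones. We also show that the least number of \emph{convex} pieces for a
polyhedral function is a chromatic number, which is unbounded already for $m=3$
and $N=4$.
\end{abstract}

\section{Introduction}

In this paper we study the size of the index set in representations of the form
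\begin{equation}\label{e:rep}
f=\max_{t\in T}f_t\quad\text{on a neighbourhood of }X,
\end{equation}
where $f$ is a convex function on an open convex set $O\subseteq\RR^m$, the set
$X\subseteq O$ is compact and convex, and the pieces $f_t$ are of class $\C^2$.
Bauschke, Hare and Moursi \cite{BHM} build a derivative-free method on the
assumption that a black box evaluates the pieces of \eqref{e:rep}, which need
not be convex. Since the lower-$\C^2$ property is local, they appeal to
\cite[Proposition~10.54]{RW} for a representation common to all points of $X$
(see \cite[Theorem~2.5 and Assumption~A3]{BHM}). That proposition says nothing
about the size of $T$, which is the number of outputs of the black box. This
suggests the following question.
\begin{center}
\emph{If $N$ pieces suffice near every point, how many are needed on all of $X$?}
\end{center}

The closest earlier work that we know concerns short descriptions of sets.
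Following Gr\"otschel and Henk \cite{GH} and Bosse, Gr\"otschel and Henk
\cite{BGH}, Averkov and Br\"ocker \cite{AB} proved that every $m$-dimensional
polyhedron in $\RR^m$ is described by $m$ polynomial inequalities. Only the
signs of the functions matter there, so constraints may be multiplied together.
For functions, Wang and Sun \cite{WS} write every continuous piecewise affine
function as a signed sum of maxima of $m+1$ affine functions. Neither products
nor signed sums are available in \eqref{e:rep}, and we have not found the
question above in the literature.

Our answer has two parts. The first concerns arbitrary $\C^2$ pieces in
\eqref{e:rep}. Let $\nu(N,m)$ be the number of pieces needed in the worst case,
and let $\nuan(N,m)$ be the same number when the \emph{local} pieces are
real-analytic. For $m\ge2$ we prove that
\begin{align}
\tfrac1{20}\,mN\le\nu(N,m)&\le(m+1)N &&\text{if }N\ge2,\label{e:smooth}\\
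\nuan(N,m)&=N+m-2 &&\text{if }N\ge\max\{3,2m-3\}.\label{e:analytic}
\end{align}
For polyhedral functions no extra piece is needed. The upper bound in
\eqref{e:smooth} is a routine covering argument. The main result is the lower
bound, which holds with $\C^\infty$ local pieces and shows that the routine
argument is optimal up to an absolute constant, for all $N$ and $m$.

The second part concerns convex pieces. For a polyhedral function we identify
their least number as the chromatic number of its cells, and we obtain the
corresponding formula for the number of smooth convex inequalities that describe
a polytope. No bound in terms of $N$ and $m$ exists in this case.

We proceed as follows. Section~\ref{s:aux} collects facts on representations,
general position and degree. Section~\ref{s:patch} states the assumptions and
selects local pieces that overlap little. Section~\ref{s:merge} merges them by
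an explicit formula, which yields the upper bounds, and then treats polyhedral
functions. Section~\ref{s:lower} contains the lower bounds, and
Section~\ref{s:conc} lists what remains open. One auxiliary construction is
deferred to Appendix~\ref{s:app}.

\section{Auxiliary Results}\label{s:aux}

We assume throughout that $m\ge2$. We write $|\cdot|$ for the Euclidean norm,
$B(x;r)$ for the \emph{open} ball, $\Sp^q$ for the unit sphere of $\RR^{q+1}$,
and $\PP^q=\Sp^q/\pm$ for real projective space. \emph{Smooth} means
$\C^\infty$, and \emph{analytic} means real-analytic. Manifolds are smooth,
second countable and without boundary; they need not be compact or connected.

\subsection*{Finite Representations}

\begin{defn}
A \emph{representation} of $f$ on an open set $V$ is a finite family
$(f_t)_{t\in T}$ of $\C^2$ functions on $V$ with $f=\max_t f_t$ on $V$. The piece
$f_t$ is \emph{active} at $x$ if $f_t(x)=f(x)$. We denote by $\nu(f,X)$ the least
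number of pieces in a representation of $f$ on an open neighbourhood of $X$. If
the neighbourhood and the pieces are required to be convex, we write
$\nucv(f,X)$.
\end{defn}

The \emph{$2$-jet} of a function at a point consists of its value, gradient and
Hessian there.

\begin{lem}\label{l:jet}
Let $(f_t)$ represent $f$ on $V$, and let $\ell$ be $\C^2$ near $x\in V$. Suppose
that $x$ lies in the closure of an open set on which $f=\ell$. Then some $f_t$
coincides with $\ell$ on nonempty open sets arbitrarily close to $x$. In
particular, $f_t$ and $\ell$ have the same $2$-jet at $x$, and $f_t$ is active
at $x$.
\end{lem}

\begin{proof}
A nonempty open set on which $f=\ell$ is covered by the finitely many relatively
closed sets $\{f_t=\ell\}$, so one of them has an interior point. Apply this to
open sets shrinking to $x$, and take an index that occurs infinitely often.
\end{proof}

\begin{rem}\label{r:convex}
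Let $g\colon\RR^m\to\RR$ have compact support and be locally a maximum of $N$
smooth (or analytic) functions. The support is covered by finitely many balls on
which the local pieces have bounded Hessians. Hence, for large $c$, the function
$f=g+c|\cdot|^2$ is locally a maximum of $N$ convex smooth (or analytic)
functions, and so is convex. Representations of $f$ and of $g$ correspond to
each other, with the same active sets. Moreover, adding variables on which $f$
does not depend cannot reduce the number of pieces needed. For lower bounds it
is therefore enough to construct compactly supported functions of at most $m$
variables.
\end{rem}

\subsection*{Balls in General Position}

\begin{lem}\label{l:generic}
Let $y_1,\dots,y_n$ be points of a metric space, and let $\Sigma$ be a subset of
Hausdorff dimension at most $d\in\{0,1,\dots\}$. For almost every
$(r_1,\dots,r_n)\in\RR^n_{++}$, each $x\in\Sigma$ satisfies at most $d$ of the
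equations $\operatorname{dist}(x,y_i)=r_i$.
\end{lem}

\begin{proof}
Any $d+1$ of the distance functions define a Lipschitz map from $\Sigma$ to
$\RR^{d+1}$, whose image has measure zero.
\end{proof}

Given open balls $B_1,\dots,B_n$, we call
$\overline{B_i}\setminus\bigcup_{j<i}B_j$ the \emph{trimmed balls}. They are
closed and cover $\bigcup_iB_i$. A point that lies in $l$ trimmed balls lies on
the boundaries of at least $l-1$ of the $B_i$, namely all but the last of these
$l$ balls.

\begin{lem}\label{l:thick}
Let $C_1,\dots,C_n$ be closed subsets of a compact metric space $K$, and let
$\kappa\colon K\to\RR$ be continuous. Suppose that each $x\in K$ lies in fewer
than $\kappa(x)$ of the sets. Then, for some $\eps>0$, each $x\in K$ is within
distance $\eps$ of fewer than $\kappa(x)$ of the sets.
\end{lem}

\begin{proof}
Otherwise there are a set $J$ of indices and a sequence $x_j\to x$ such that
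$|J|\ge\kappa(x_j)$ and $\operatorname{dist}(x_j,C_i)\to0$ for all $i\in J$. Then
$x$ lies in at least $\kappa(x)$ of the sets.
\end{proof}

\subsection*{The Degree Modulo Two}

Let $D$ be a $q$-manifold, $q\ge1$. A smooth proper map $b\colon D\to\RR^q$ has
\emph{odd degree} if one, and hence every, regular value has an odd number of
preimages. Such a map is onto. The degree is invariant under proper homotopies,
so it does not change when a bounded smooth map is added to $b$. See
\cite{Hirsch} for degree and transversality. We also use the parity form of the
Borsuk--Ulam theorem (cf.\ \cite[Section~2.2]{Mat}): a smooth odd map
$\Sp^q\to\RR^q$ with regular value $0$ has an odd number of antipodal pairs of
zeros.

\begin{lem}\label{l:degree}
Let $b\colon D\to\RR^q$ be smooth, proper and of odd degree, and let
$c\colon\Sp^q\to\RR^q$ be smooth and even. Let
$\sigma\colon D\times\Sp^q\to\RR^q$ be smooth and odd in the second variable,
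with regular value $0$. Then $Z=\sigma^{-1}(0)/\pm\subseteq D\times\PP^q$ is a
$q$-manifold, and $[d,p]\mapsto b(d)-c(p)$ is a proper map of odd degree on $Z$.
\end{lem}

\begin{proof}
The set $Z$ is a closed submanifold of codimension $q$, so the projection
$\pi\colon Z\to D$ is proper. Let $y$ be a regular value of both $b$ and
$b\circ\pi$. Each of the oddly many points $d\in b^{-1}(y)$ is a regular value of
$\pi$, which means that $0$ is a regular value of $\sigma(d,\cdot)$. Hence
$\pi^{-1}(d)$ has odd cardinality. Thus $b\circ\pi$ has odd degree, and $c$ is
bounded.
\end{proof}

\section{Patch Systems and Assumptions}\label{s:patch}

We use the following assumptions.
\begin{description}
\item[H1] The function $f$ is convex on an open convex set $O\subseteq\RR^m$,
and $X\subseteq O$ is nonempty, compact and convex.
\item[H2] Near each point of $O$, the function $f$ is a maximum of $N$ functions
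of class $\C^2$.
\item[H3] Near each point of $O$, the function $f$ is a maximum of $N$ analytic
functions.
\end{description}
Thus $\nu(N,m)$ is the supremum of $\nu(f,X)$ under {\bf H1} and {\bf H2}, and
$\nuan(N,m)$ is its supremum under {\bf H1} and {\bf H3}. Our upper bounds for
$\nu(f,X)$ do not use convexity.

\begin{defn}
Let $f$ be defined on an open set $V$, and let $K\subseteq V$. A \emph{patch
system} for $f$ over $K$ is a finite family of pairs $(C_i,f_i)$ such that
\begin{enumerate}[\rm(i)]
\item $C_i$ is closed in $V$, and $f_i$ is a $\C^2$ function with $f_i\le f$ on
an open set $V_i$, where $C_i\subseteq V_i\subseteq V$;
\item every $x\in K$ lies in some $C_i$ with $f_i(x)=f(x)$.
\end{enumerate}
Its \emph{multiplicity} at $x$ is the number of indices $i$ with $x\in C_i$. The
system is \emph{smooth} if every $f_i$ is smooth.
\end{defn}

\begin{thm}\label{t:patch}
Suppose that {\bf H1} holds, and let $K\subseteq O$ be compact. Then $f$ has a
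patch system over $K$ whose multiplicity is at most
\begin{enumerate}[\rm(i)]
\item $(m+1)N$, if {\bf H2} holds;
\item $\max\{N,3\}+m-2$, if {\bf H3} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Cover $K$ by finitely many balls $B(y;\rho)$ such that $f$ has a representation
of the assumed kind on $B(y;3\rho)\subseteq O$.

(i): Replace each radius $\rho$ by a radius in $(\rho,2\rho)$, chosen as in
Lemma~\ref{l:generic} with $\Sigma=\RR^m$. Every point lies in at most $m+1$
trimmed balls. Pair each trimmed ball with each of its $N$ local pieces.

(ii): Call an analytic germ $\ell$ at $z$ \emph{essential} if $z$ lies in the
closure of an open set on which $f=\ell$. Let $N(z)$ be the number of essential
germs at $z$. By Lemma~\ref{l:jet} and the identity theorem, every essential
germ occurs in every analytic representation near $z$. Hence $N(z)\le N$.

We claim that $\{z:N(z)\ge2\}$ has dimension at most $m-1$, and that
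$\{z:N(z)\ge3\}$ has dimension at most $m-2$. Consider a ball on which $f$ is a
maximum of distinct analytic functions, and let $Y$ be the zero set of the
product of their pairwise differences. On each component of the complement of
$Y$, the function $f$ equals a single piece, so $N(z)=1$ off $Y$. By
\cite[Section~2]{BM}, the set $Y$ is a locally finite disjoint union of analytic
submanifolds of dimension at most $m-1$, and the frontier of each is a union of
others of lower dimension. Near a point $z$ of an $(m-1)$-dimensional one, $Y$
is therefore a hypersurface with two sides, and $N(z)\le2$. This proves the
claim.

List the pieces of all the chosen balls as $f_1,\dots,f_n$, where $f_i$ belongs
to $B(y_i;\rho_i)$. By Lemma~\ref{l:generic}, we can choose
$r_i\in(\rho_i,2\rho_i)$ so that the number $s(z)$ of indices with $|z-y_i|=r_i$
is at most $m$ everywhere, at most $m-1$ where $N(z)\ge2$, and at most $m-2$
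where $N(z)\ge3$. Set
\[
W_i=\operatorname{int}\{x\in B(y_i;r_i):f_i(x)=f(x)\},\qquad
C_i=\overline{W_i\setminus\textstyle\bigcup_{j<i}W_j}.
\]
The union of the $W_i$ is dense in a neighbourhood of $K$, so $(C_i,f_i)$ is a
patch system over $K$. If $z\in C_i$, then the germ of $f_i$ at $z$ is essential.
Suppose that $z\in C_j\cap C_i$, that $j<i$, and that $f_j$ and $f_i$ have the
same germ at $z$. If $|z-y_j|<r_j$, then $W_i\subseteq W_j$ near $z$, which
contradicts $z\in C_i$. Hence $|z-y_j|=r_j$. The multiplicity at $z$ is thus at
most $N(z)+s(z)\le\max\{m+1,N+m-2\}$.
\end{proof}

\section{Merging Procedure and Discussion}\label{s:merge}

We now turn a patch system into a representation whose size is the multiplicity
of the system, however many patches there are.

\begin{framed}
\noindent\underline{\bf The merging procedure}
\begin{description}
\item[Input] A function $f\ge0$ on an open set $V$; a compact set $K\subseteq V$;
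a patch system $(C_i,f_i)_{i=1}^n$ for $f$ over $K$; and a continuous function
$\kappa$ on $K$ that strictly exceeds the multiplicity.
\item[Weights] Using Lemma~\ref{l:thick}, choose smooth
$\omega_i\colon V\to[0,1]$, with compact support in $V_i$ and equal to $1$ on
$C_i\cap K$, such that fewer than $\kappa(x)$ of them are nonzero at each
$x\in K$.
\item[Positions] Set $\delta=1/(4n)$ and
\[
R_i=\tfrac12+(1+2\delta)(\omega_1+\dots+\omega_i),\qquad i=0,\dots,n.
\]
\item[Output] Let $\alpha\colon\RR\to[0,1]$ be smooth and nondecreasing, with
$\alpha(-\delta)=0$ and $\alpha(\delta)=1$. For $t=1,2,\dots$ set
\begin{equation}\label{e:merge}
g_t=\sum_{i=1}^n\big(\alpha(R_i-t)-\alpha(R_{i-1}-t)\big)f_i .
\end{equation}
\end{description}
\end{framed}

\begin{rem}
\begin{enumerate}[\rm(i)]
\item The $i$th coefficient in \eqref{e:merge} vanishes wherever $\omega_i$ does,
and the $i$th term is extended by zero outside $V_i$. Hence $g_t$ is $\C^2$ on
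$V$, and it is smooth if the patch system is smooth.
\item The patches are laid end to end as intervals, and $g_t$ reads the patch
lying over the integer $t$. This is a smoothed form of Madow's systematic
sampling \cite{Madow}.
\end{enumerate}
\end{rem}

\subsection{Upper Bounds}

\begin{lem}\label{l:merge}
We have $g_t\le f$ on $V$ for all $t$. For every $x\in K$ there is an index
$t<\kappa(x)$ with $g_t(x)=f(x)$.
\end{lem}

\begin{proof}
The coefficients in \eqref{e:merge} are nonnegative, and their sum telescopes to
at most $1$. Since $f_i\le f$ and $f\ge0$, we get $g_t\le f$. Let $x\in K$, and
choose $i$ with $x\in C_i$ and $f_i(x)=f(x)$. The interval
$[R_{i-1}(x)+\delta,R_i(x)-\delta]$ has length $1$, so it contains an integer
$t\ge1$. For this $t$ the $i$th coefficient equals $1$, whence $g_t(x)=f(x)$. If
$\mu$ of the weights are nonzero at $x$, then
$t<R_n(x)\le\frac12+(1+2\delta)\mu\le\mu+1$. Thus $t\le\mu<\kappa(x)$.
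\end{proof}

\begin{thm}\label{t:upper}
Suppose that {\bf H1} holds.
\begin{enumerate}[\rm(i)]
\item Under {\bf H2}, $\nu(f,X)\le(m+1)N$.
\item Under {\bf H3}, $\nu(f,X)\le\max\{N,3\}+m-2$.
\item If $f$ has a representation on $O$ with at most $k$ active pieces at each
point of $X$, then $\nu(f,X)\le k$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $K\subseteq O$ be a compact neighbourhood of $X$. For (i) and (ii), take the
patch systems of Theorem~\ref{t:patch}. For (iii), take $K$ so small that at most
$k$ pieces are active at each of its points, and use the patches
$(\{f_i=f\},f_i)$. After adding a constant, we have $f\ge0$ on a neighbourhood of
$K$. Apply Lemma~\ref{l:merge} with $\kappa$ equal to the asserted bound plus
$\frac12$.
\end{proof}

\subsection{Polyhedral Functions}

Let $f=\max_i\ell_i$, where the $\ell_i$ are finitely many distinct affine
functions on $\RR^m$ and each \emph{cell} $Q_i=\{f=\ell_i\}$ has nonempty
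interior. Let $k$ be the largest number of cells through a point of $X$. Let
$\Gamma$ be the graph on the cells that meet $X$, in which $Q_i$ and $Q_j$ are
adjacent if $Q_i\cap Q_j\cap X\ne\emptyset$, and let $\chi(\Gamma)$ be its
chromatic number. The obstruction behind the second formula below is familiar
from smooth convex extension; see \cite[Section~1]{AM}.

\begin{thm}\label{t:poly}
We have $\nu(f,X)=k$ and $\nucv(f,X)=\chi(\Gamma)$. In particular, {\bf H2}
implies $\nu(f,X)\le N$.
\end{thm}

\begin{proof}
Each cell is the closure of its interior. By Lemma~\ref{l:jet}, any
representation near a point that lies in $k$ cells has $k$ pieces with distinct
gradients there. With Theorem~\ref{t:upper}(iii), this proves the first and last
assertions.

Let $(f_t)$ be a representation by convex pieces on a convex neighbourhood of
$X$. For each vertex $Q_i$ of $\Gamma$, some piece $f_{c(i)}$ coincides with
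$\ell_i$ on an open set. By convexity, $\ell_i\le f_{c(i)}\le f$, so
$\nabla f_{c(i)}=\nabla\ell_i$ on $Q_i\cap X$. Hence $c$ is a proper colouring
of $\Gamma$.

Conversely, fix a proper colouring, and a compact convex neighbourhood $K$ of $X$
that defines the same graph. For a colour class $J$, put
$L_J=\max_{i\in J}\ell_i$. Let $f_J$ be the convolution of $L_J$ with an even
smooth probability density supported in $B(0;\eps)$. Then $f_J$ is smooth and
convex, and $f_J\to L_J$ uniformly as $\eps\to0$. At each point of the compact
set $K\cap\{L_J=f\}$, only one index in $J$ attains $L_J$, so $L_J$ is affine
nearby. Thus there is an open neighbourhood $W$ of this set on which $f_J=L_J$
for all small $\eps$. On $K\setminus W$, the difference $f-L_J$ is bounded below
by a positive constant. For small $\eps$ we conclude that $f=\max_Jf_J$ on $K$.
\end{proof}

\begin{cor}
Let $Q=\{x:\ell_i(x)\le0\text{ for all }i\}$ be a polytope with nonempty
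interior, with one inequality for each facet. The least number of convex $\C^2$
inequalities $f_t\le0$ that describe $Q$ and satisfy Slater's condition is the
chromatic number of the graph in which intersecting facets are adjacent.
\end{cor}

\begin{proof}
At a relative interior point of facet $i$, some $f_{c(i)}$ vanishes. Its gradient
there is nonzero by Slater's condition, so it equals $a_i\nabla\ell_i$ with
$a_i>0$. Then $f_{c(i)}\ge a_i\ell_i$ on $\RR^m$, with equality on facet $i$, so
$\nabla f_{c(i)}=a_i\nabla\ell_i$ on that facet. Hence $c$ is a proper colouring.
Conversely, the last paragraph of the preceding proof, with $Q$ in place of $K$
and $0$ in place of $f$, gives $f_J\le0$ on $Q$. Jensen's inequality gives
$f_J\ge L_J$, and for small $\eps$ all $f_J$ are negative at a given interior
point of $Q$.
\end{proof}

\begin{ex}
If $m=2$ and $k\le3$, then adjacent cells share an edge. Thus $\Gamma$ is planar,
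and $\nucv(f,X)\le4$ by the four colour theorem \cite{AH}. For $m=3$, use the
classical neighbourly configuration
\[
\ell_i(x)=-(i^4+x_3i^3+x_2i^2+x_1i),\qquad i=1,\dots,n.
\]
A quartic takes each value at most four times, so $k\le4$. Given $i$ and $j$,
possibly equal, choose $x$ such that
$\tau^4+x_3\tau^3+x_2\tau^2+x_1\tau\equiv(\tau-i)^2(\tau-j)^2-i^2j^2$. Exactly
$\ell_i$ and $\ell_j$ are active at $x$. If $X$ contains all these points, then
$\nu(f,X)\le4$ while $\nucv(f,X)=n$.
\end{ex}

\section{Lower Bounds}\label{s:lower}

\subsection{Analytic Pieces}

\begin{thm}
If $N\ge\max\{3,2m-3\}$, then $\nuan(N,m)=N+m-2$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{t:upper}(ii). Put $k=m-2$ and
$\TT^k=(\RR/2\pi\ZZ)^k$. By applying
$(\theta,x)\mapsto(e^{x_1}\cos\theta,e^{x_1}\sin\theta,x_2,\dots)$ repeatedly, we
identify $\TT^k\times\RR^2$ analytically with an open subset of $\RR^m$. On this
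set define
\[
g(\theta,y)=\max\Big\{0,\ \max_\tau\big(\tau y_1+\tau^2y_2-|y|^2\big)\Big\},
\]
where $\tau$ runs through the $k$ pairs $3j\pm\cos(\theta_j/2)$, $1\le j\le k$,
and the $N-2k-1$ constants $-1,-2,\dots$. Each pair is well defined as an
unordered pair. The function $g$ has compact support, and its extension by zero
to $\RR^m$ is locally a maximum of $N$ analytic functions.

Assign the value $\tau=0$ to the zero piece. If no $\cos(\theta_j/2)$ vanishes,
then the $N$ values of $\tau$ are distinct, and for small $\eps>0$ the piece with
value $\tau$ is the only active one at $y=\eps(2\tau,-1)$. Such $\theta$ are
dense, so Lemma~\ref{l:jet} applies to each local piece at every point
$(\theta,0)$. The $N$ local pieces have distinct $2$-jets there. Indeed, their
gradients differ, except within pair $j$ when $\cos(\theta_j/2)=0$, and in that
case the derivatives $\partial^2/\partial\theta_j\partial y_1$ are $\frac12$ and
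$-\frac12$.

Let $(f_t)$ represent $g$ near a closed ball containing $\TT^k\times\{0\}$. Then
each of these $N$ jets is the jet of some $f_t$. This finishes the proof if
$k=0$, so let $k\ge1$. The two jets of pair $j$ form a double cover of $\TT^k$,
whose class $\xi_j\in H^1(\TT^k;\ZZ_2)$ is the $j$th standard generator. Let
$T_j(\theta)$ be the set of $t$ such that $f_t$ has one of these two jets at
$(\theta,0)$. Then $|T_j(\theta)|\ge2$, and $T_j(\theta')\subseteq T_j(\theta)$
for $\theta'$ near $\theta$. Hence $W_j=\{\theta:|T_j(\theta)|=2\}$ is open and
$T_j$ is locally constant on it. The jet of the piece with the smaller index is
a continuous section of the double cover over $W_j$, so $\xi_j$ vanishes on
$W_j$. Since the cup product $\xi_1\cdots\xi_k$ is nonzero, the sets $W_j$ do not
cover $\TT^k$. At a point outside all of them we count at least
$3k+(N-2k)=N+m-2$ pieces. Now apply Remark~\ref{r:convex}.
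\end{proof}

\subsection{Smooth Pieces}

Fix $q\ge1$ and put $H=3q+2$. Vectors in $\RR^{q+1}$ are indexed by
$s\in\{0,\dots,q\}$ and compared coordinatewise. Our building block is a function
with a one-sided crease. It is constructed in Appendix~\ref{s:app}.

\begin{lem}\label{l:crease}
There exist an open set $\Omega\subseteq\RR^{2q+2}$, a function
$\lambda\colon\Omega\to\RR_+$, a smooth even map $\iota\colon\Sp^q\to\Omega$, a
continuous odd map $\gamma\colon\Sp^q\to\RR^{2q+2}\setminus\{0\}$, and a smooth
map $h\colon\Omega\to\RR^{q+1}_+$ with $\sum_sh_s=H$, such that:
\begin{enumerate}[\rm(i)]
\item locally $\lambda=|\zeta|$ with $\zeta$ smooth, and near $\iota(p)$ we can
take $\zeta(\iota(p))=0$ and $\nabla\zeta(\iota(p))=\gamma(p)$;
\item for each $s$, the function $\lambda$ has a smooth patch system over
$\Omega$ whose multiplicity is pointwise at most $h_s$.
\end{enumerate}
\end{lem}

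As we shall see, every representation of $\lambda$ has $q+2$ active pieces
somewhere, whereas the average of $h_0,\dots,h_q$ is less than $3$. We want $n$
creases to incur the cost $q+2$ at the same point. Where the cost is incurred
depends on the representation, so we place a very flat configuration of $n-1$
creases beside each member of a dense family of possible locations. To keep the
local number of pieces small, we maintain $q+1$ representations at once. Each
crease is charged $h_s$ in representation $s$, and is built only where all $q+1$
charges can be paid.

For $n\ge0$, let $A_n=\{a\in\RR^{q+1}:\sum_sa_s=nH\}$, identified with $\RR^q$ by
dropping $a_0$. An \emph{$n$-budget} is a $q$-manifold $D$ together with a smooth
proper map $b\colon D\to A_n$ of odd degree. The set $D^+=\{d\in D:b(d)\ge0\}$ is
then compact and nonempty.

\begin{lem}\label{l:key}
Let $(D,b)$ be an $n$-budget, and let $U\subseteq\RR^{4q+4}$ be open. Let
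$e\colon D^+\to U$ and $\beta\colon U\to\RR^{q+1}_{++}$ be continuous, with
$\beta(e(d))>b(d)$ for all $d\in D^+$. Then there exist a function $g\ge0$ on
$\RR^{4q+4}$ and smooth functions $g_{s,t}$, $0\le s\le q$, $0\le t\le nH$, all
with compact support in $U$, such that:
\begin{enumerate}[\rm(i)]
\item for each $s$ we have $g=\max_tg_{s,t}$, and at each $x\in U$ the maximum is
attained by some $t\le\beta_s(x)$;
\item every representation of $g$ on $U$ has at least $1+n(q+2)$ active pieces at
some point of $U$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $n$. For $n=0$, take all functions to be zero. Let $n\ge1$.
Replacing $\beta_s$ by $\min\{\beta_s,nH+\frac12\}$, we may assume that
$\beta_s<nH+1$. Write points as
$x=(u,v,w)\in\RR^{2q+1}\times\RR^{2q+2}\times\RR$.

\medskip\noindent{\bf Step 1: Coordinates.}
Write $e=(e',e'')$, with $e'$ the $u$-component. As $D^+$ is compact and has
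dimension at most $q$, we can approximate $e'$ uniformly by a continuous
injection $a\colon D^+\to\RR^{2q+1}$ \cite[Chapter~V]{HW}. Approximate
$e''\circ a^{-1}$ on $a(D^+)$ by a polynomial map $\psi$. For $\delta>0$,
consider the diffeomorphism $\Phi(u,v,w)=(u,\psi(u)+\delta(v,w))$, and put
\[
E(d,p)=(a(d),\iota(p),0),\qquad (d,p)\in D^+\times\Sp^q .
\]
With suitable choices, $\Phi(E(d,p))$ is uniformly as close to $e(d)$ as we wish.
Conclusions (i) and (ii) are invariant under diffeomorphisms. After replacing $U$
by $\Phi^{-1}(U)$ and $\beta$ by $\beta\circ\Phi$, we may therefore assume that
$E(d,p)\in U$ and $\beta(E(d,p))>b(d)$ on $D^+\times\Sp^q$.

\medskip\noindent{\bf Step 2: The remaining budget.}
Define
\[
b'(d,p)=b(d)-h(\iota(p))\in A_{n-1},\qquad
P=\{(d,p)\in D\times\Sp^q:b'(d,p)\ge0\}.
\]
The set $P$ is a compact subset of $D^+\times\Sp^q$, invariant under
$p\mapsto-p$. Choose $\eta>0$ so small that the functions
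$\beta'_s(x)=\beta_s(x)-h_s(v)-\eta$ satisfy $\beta'\circ E>b'$ on $P$. The open
set $V=\{x\in U:v\in\Omega,\ \beta'(x)>0\}$ contains $E(P)$. Choose a smooth
$\rho\ge0$, with compact support $K\subseteq V$, that equals $1$ on an open
neighbourhood $W$ of $E(P)$.

Next choose smooth maps $\sigma_k\colon D\times\Sp^q\to\RR^q$, $k\ge1$, odd in $p$
and with regular value $0$, such that every continuous map $P\to\RR^q$ that is
odd in $p$ is the uniform limit on $P$ of a subsequence. To see that this is
possible, extend such a map, approximate it by a smooth one, take the odd part,
and add $Lp$ for a small $q\times(q+1)$ matrix $L$. By parametric transversality,
$0$ is a regular value for almost every $L$. Separability of $\C(P,\RR^q)$ then
provides the sequence.

By Lemma~\ref{l:degree}, each $Z_k=\sigma_k^{-1}(0)/\pm$, with the map $b'$, is an
$(n-1)$-budget. Moreover, $Z_k^+=(P\cap\sigma_k^{-1}(0))/\pm$.

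\medskip\noindent{\bf Step 3: Construction of $g$.}
Let $w_1>w_2>\cdots$ tend to $0$, and put $e_k=E+(0,0,w_k)$ on $Z_k^+$. If $w_1$
is small, then $e_k(Z_k^+)\subseteq W$ and $\beta'\circ e_k>b'$ for all $k$. Since
$\lambda\circ\iota=0$, there are pairwise disjoint open sets $U_k$ with
\[
e_k(Z_k^+)\subseteq U_k\subseteq W\cap\{w>\lambda(v)\},
\]
such that every point of $U_k$ is within $1/k$ of $e_k(Z_k^+)$. Apply the
induction hypothesis to $(Z_k,b')$, $U_k$, $e_k$ and $\beta'$, and call the
resulting functions $g^k$ and $g^k_{s,t}$. Choose $\eps_k>0$ so that all partial
derivatives of order at most $k$ of all the functions $\eps_kg^k_{s,t}$ are
bounded by $2^{-k}$. Set
\[
G=w+\sum_k\eps_kg^k,\qquad G_{s,t}=w+\sum_k\eps_kg^k_{s,t},\qquad
F=\max\{\lambda(v),G\}\ \text{ on }V,
\]
and let $g=\rho F$, extended by zero.

\medskip\noindent{\bf Step 4: Proof of (i).}
Fix $s$. The functions $G_{s,t}$ are smooth. Since the $U_k$ are disjoint,
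$G=\max_tG_{s,t}$, and at $x\in V$ the maximum is attained by some
$t\le\beta'_s(x)$; outside $\bigcup_kU_k$ we can take $t=0$. The pairs
$(\{x\in V:\beta'_s(x)\ge t\},G_{s,t})$, together with the patches of
Lemma~\ref{l:crease}(ii) in the variable $v$, thus form a smooth patch system for
$F\ge0$ over $K$. Its multiplicity is at most
\[
1+\beta'_s+h_s<1+\beta_s .
\]
Apply Lemma~\ref{l:merge} with $\kappa=1+\beta_s$. Multiply the resulting
functions by $\rho$, and number them from $0$ instead of $1$. As $\beta_s<nH+1$,
only those numbered $0,\dots,nH$ are needed. This proves (i).

\medskip\noindent{\bf Step 5: Proof of (ii).}
Let $f_1,\dots,f_M$ represent $g$ on $U$. Define the compact sets
\[
P_t=\{(d,p)\in P: f_t\text{ is active at }E(d,p),\text{ with gradient }
(0,\gamma(p),0)\}.
\]
Near $E(d,p)$ we have $g=\zeta(v)$ on the open set $\{w<0,\ \zeta(v)>0\}$, where
$\zeta$ is as in Lemma~\ref{l:crease}(i). By Lemma~\ref{l:jet}, the sets $P_t$
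cover $P$. Since $E$ is even in $p$ and $\gamma$ is odd and nonzero, $P_t$ is
disjoint from its image $P_t^-$ under $p\mapsto-p$.

Give $P$ a metric invariant under this involution. For a large integer $j$, take
a continuous partition of unity $(\theta_t)$ on $P$ such that $\theta_t$ is
supported within $1/j$ of $P_t$. Put
\[
z_t(d,p)=\theta_t(d,p)-\theta_t(d,-p),\qquad
\sigma=\Big(\sum_{t=1}^Mt^{\,l}z_t\Big)_{l=1}^q .
\]
Then $\sigma$ is odd in $p$, $\sum_tz_t=0$ and, for large $j$, $\sum_t|z_t|=2$. By
the invertibility of Vandermonde matrices, $\sigma$ does not vanish on the
compact set where at most $q+1$ of the $z_t$ are nonzero. (This is a standard way
to deduce covering theorems of Ky Fan's type \cite{Fan} from the Borsuk--Ulam
theorem.) Choose $k=k(j)\ge j$ such that $\sigma_k$ does not vanish on that set
either. Then
\begin{equation}\label{e:fan}
\text{each zero of $\sigma_k$ in $P$ is within $1/j$ of $P_t\cup P_t^-$ for at
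least $q+2$ indices $t$.}
\end{equation}

On $U_k$ we have $g=w+\eps_kg^k$, so the functions $(f_t-w)/\eps_k$ represent
$g^k$ there. By the induction hypothesis, there is a point $x_j\in U_k$ at which a
set $T'_j$ of $1+(n-1)(q+2)$ pieces is active. For $t\in T'_j$, the function
$f_t-w$ touches $\eps_kg^k$ from below at $x_j$. Since $\eps_kg^k$ is
$2^{-k}$-Lipschitz in $w$, this gives
\begin{equation}\label{e:slope}
|\partial_wf_t(x_j)-1|\le2^{-k}\qquad(t\in T'_j).
\end{equation}
The point $x_j$ is within $1/k+w_k$ of $E(d_j,p_j)$ for some zero $(d_j,p_j)\in P$
of $\sigma_k$. Let $T''_j$ be a set of $q+2$ indices given by \eqref{e:fan} for
this zero.

Along a subsequence, the sets $T'_j=T'$ and $T''_j=T''$ are constant and
$(d_j,p_j)\to(d,p)\in P$. Then $x_j\to x=E(d,p)\in U$, and all pieces in
$T'\cup T''$ are active at $x$. By \eqref{e:slope}, $\partial_wf_t(x)=1$ for
$t\in T'$. For $t\in T''$ we have $(d,p)\in P_t\cup P_t^-$, so
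$\partial_wf_t(x)=0$. Hence $T'$ and $T''$ are disjoint, and at least $1+n(q+2)$
pieces are active at $x$.
\end{proof}

\begin{thm}\label{t:main}
Let $q,n\ge1$. There exist a convex function $f$ on $\RR^{4q+4}$ and a closed ball
$X$ such that $f$ is locally a maximum of
\[
1+\Big\lfloor\frac{n(3q+2)}{q+1}\Big\rfloor\le3n
\]
smooth convex functions, while every representation of $f$ near $X$ has at least
$1+n(q+2)$ active pieces at some point of $X$.
\end{thm}

\begin{proof}
Take $D=A_n$, with $b$ the identity. Regard $\RR^{q+1}$ as a coordinate subspace
of $\RR^{4q+4}$, with coordinates $x_0,\dots,x_q$, and let $e$ be the inclusion.
Put $\beta_s(x)=x_s+1/(2q+2)$. Let $U$ be a bounded open neighbourhood of $D^+$ on
which $\beta>0$ and $\sum_s\beta_s<nH+1$, and let $g$ be given by
Lemma~\ref{l:key}.

Each point of $U$ has a neighbourhood on which $\beta_s<(nH+1)/(q+1)$ for some
fixed $s$. An integer $t\le\beta_s$ then satisfies $t(q+1)\le nH$, so
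Lemma~\ref{l:key}(i) gives the stated local number of pieces. Near any other
point, $g=0$. Take $X\supseteq U$, and apply Lemma~\ref{l:key}(ii) and
Remark~\ref{r:convex}.
\end{proof}

For instance, $q=1$ and $n=2l$ give convex functions on $\RR^8$ for which $5l+1$
pieces suffice locally and at least $6l+1$ are needed globally. With analytic
local pieces, $5l+7$ would suffice.

\begin{cor}
For all $m,N\ge2$ we have $mN/20\le\nu(N,m)\le(m+1)N$. The lower bound holds with
smooth convex local pieces.
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{t:upper}(i). For the lower bound we use
Remark~\ref{r:convex} and distinguish three cases.

\emph{Case I: $m\le20$.} A maximum of $N$ linear functions with distinct unit
gradients needs $N\ge mN/20$ pieces near $0$, by Theorem~\ref{t:poly}.

\emph{Case II: $m>20$ and $N\ge3$.} Apply Theorem~\ref{t:main} with
$q=\lfloor m/4\rfloor-1$ and $n=\lfloor N/3\rfloor$. Then $n\ge N/5$ and
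$q+2>m/4$.

\emph{Case III: $m>20$ and $N=2$.} Let $q=\lfloor m/2\rfloor-1$, and multiply
$\lambda$ by a smooth nonnegative cutoff, compactly supported in $\Omega$ and
equal to $1$ near $\iota(\Sp^q)$. The product is locally a maximum of two smooth
functions. For any representation $(f_t)$ near $\iota(\Sp^q)$, the closed sets
$\{p:\nabla f_t(\iota(p))=\gamma(p)\}$ cover $\Sp^q$ by Lemma~\ref{l:jet}, and
none contains an antipodal pair. By the Lyusternik--Shnirel'man theorem
\cite[Section~2.1]{Mat}, there are at least $q+2>m/2$ of them.
\end{proof}

\section{Conclusion}\label{s:conc}

We have determined how the size of a common lower-$\C^2$ representation depends
on the size of the local ones: exactly for polyhedral functions, exactly for
analytic local pieces when $N\ge\max\{3,2m-3\}$, and up to an absolute constant
for $\C^2$ and smooth local pieces. We have not determined the best constant in
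\eqref{e:smooth}, the value of $\nuan(N,m)$ for smaller $N$, or whether
$\nu(N,m)-N$ is unbounded when $2\le m\le7$. The merging procedure may also
enlarge the Hessians of the pieces, and a bound on these Hessians enters the
subgradient error estimate of \cite[Theorem~3.3]{BHM}. The trade-off between the
number of pieces and that bound is a natural subject for further work.

\appendix
\section{Appendix}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{l:crease}]
Let $\Lambda$ be the quotient of $\Sp^q\times\RR$ by $(p,\tau)\sim(-p,-\tau)$. It
is diffeomorphic to $\PP^{q+1}$ minus a point, so it embeds smoothly in
$\RR^{2q+2}$ by Whitney's theorem \cite{Whitney}. Let $\Omega$ be a tubular
neighbourhood of $\Lambda$, with smooth retraction $r\colon\Omega\to\Lambda$. Set
$\iota(p)=[p,0]$, and set $\lambda(v)=|\tau|$ when $r(v)=[p,\tau]$.

Let $S\subseteq\Sp^q$ be an open cap of angular radius less than $\pi/2$. On the
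open set of those $v$ with $r(v)=[p,\tau]$ for some $p\in S$, the formula
$\zeta_S(v)=\tau$ defines a smooth function, and $\lambda=|\zeta_S|$. Put
$\gamma(p)=\nabla\zeta_S(\iota(p))$ for any such cap containing $p$. The map
$\gamma$ is well defined, continuous and odd. It does not vanish, because
$\zeta_S([p,\tau])=\tau$. This proves (i).

For each $s\in\{0,\dots,q\}$, choose a finite cover of $\Sp^q$ by open caps
$S_{s,i}$ of radius less than $\pi/4$. By Lemma~\ref{l:generic}, applied in
$\PP^q$ to all these caps together, we may assume that each antipodal pair meets
at most $q$ of their boundaries. For each $s$, let $S'_{s,i}$ be the trimmed
caps. Put
\[
C_{s,i}=\{v\in\Omega:r(v)=[p,\tau]\text{ for some }p\in S'_{s,i}\text{ and }
\tau\in\RR\},
\]
and pair this set with $\zeta_S$, where $S$ is the cap of radius $\pi/3$
concentric with $S_{s,i}$. Every $r(v)$ can be written as $[p,\tau]$ with
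$\tau\ge0$, so for each $s$ these pairs form a smooth patch system for $\lambda$
over $\Omega$. Its multiplicity at $v$ is at most $2$ plus the number of
boundaries $\partial S_{s,i}$ that meet $\{p,-p\}$. The sum of the $q+1$
multiplicities is therefore at most $2(q+1)+q=H$.

By Lemma~\ref{l:thick}, there are smooth functions
$\omega_{s,i}\colon\PP^q\to[0,1]$, equal to $1$ on the image of $S'_{s,i}$, of
which at most $H$ are nonzero at any point. For $r(v)=[p,\tau]$, set
$h_s(v)=\sum_i\omega_{s,i}([p])$ if $s\ge1$, and set $h_0=H-\sum_{s\ge1}h_s$. Then
$h_0(v)\ge\sum_i\omega_{0,i}([p])$, so every $h_s$ bounds the multiplicity of the
corresponding system. This proves (ii).
\end{proof}

\end{document}
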